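# EXPOSED OR ERASED: WHAT AN EXTERNAL TRANSITION MATRIX DOES TO THE DEMONSTRATION SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The intention model of in-context learning represents a task by a hidden Markov transition matrix θ, and a remapped task by 𝒯θ for an external matrix 𝒯. It attributes the difficulty of remapped tasks to an increase in the demonstration shift, the Kullback–Leibler divergence between two intentions. We compute what 𝒯 does to this shift in sparse models with N randomly labelled hidden states and additive token noise. For a broad class of external permutations, including y ↦ 3y+1 and almost all permutations, the shift per token has a single-letter formula as N → ∞, uniformly in the demonstration length. Small shifts are either exposed completely or erased completely, according to one entropy threshold. We also find the exact power of N that gives the number of short demonstrations needed to tell two intentions apart. This exponent depends on the two intentions separately, with no term for the distance between them.

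## 1 INTRODUCTION

Latent-variable accounts of in-context learning (ICL) treat demonstrations as evidence about a hidden task (Xie et al., 2022). In *Intention Model: A Novel Explanation for In-Context Learning*, cited below as [IM], the task is the transition matrix of a hidden Markov model (HMM). Demonstrations come from an intention θ_d that may differ from the ground truth θ_g. To describe remappings such as y ↦ y+1 and y ↦ 3y+1, [IM, Eq. 10] multiplies both intentions by an external matrix 𝒯. Sections 4.3 and 5.2 of that paper argue that this enlarges the divergence between them.

We ask: **how large is the shift after 𝒯 is applied?** Data processing does not compare the shifts before and after, because 𝒯 acts inside the hidden dynamics. Nor is a general closed formula known for the divergence between HMMs.

We give two exact answers. Theorem 1 determines the shift at every demonstration length, and Theorem 2 determines how many demonstrations are needed. They have three consequences.

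- One permutation, applied to one pair of transition matrices, can raise the shift per token to its largest possible value or drive it to zero. The noise level decides which.
- Demonstrations have a critical length of order log N. Below it, polynomially many are needed, with an explicit exponent.
- All external matrices satisfying our assumptions have the same asymptotic effect. The map y ↦ 3y+1 satisfies them, whereas y ↦ y+1 provably behaves differently.

## 2 PRELIMINARY

Logarithms are natural, H is Shannon entropy, and x₊ = max(x,0). Let q_μ and q_ν be the laws of a k-token demonstration under intentions μ and ν, after applying 𝒯.

**Definition 1.** The *demonstration shift* is S_k = KL(q_μ‖q_ν). The *demonstration complexity* n\* is the least number of independent demonstrations from which a test that knows both laws can distinguish them, with its two error probabilities summing to at most 1/2.

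We use the triangular discrimination

$$\Delta=\sum_o \frac{(q_\mu(o)-q_\nu(o))^2}{q_\mu(o)+q_\nu(o)}.$$

It is within constant factors of the squared Hellinger distance. The standard Hellinger bounds for product measures therefore give n\* = Θ(1/Δ).

## 3 SETUP

### 3.1 INTENTIONS AND EXTERNAL MATRICES

There are N hidden states, and the vocabulary is ℤ_m with m ≥ 2. A set 𝒜 of K ≥ 2 *moves* acts on the states by permutations σ_a. An intention is a product law μ = p⊗w on 𝒜×ℤ_m with full support. Its transition matrix is θ = Σ_a p(a)σ_a, and w is its token noise. An external permutation 𝒯 replaces θ by

$$\mathcal T\theta=\sum_a p(a)\tau_a,\qquad \tau_a=\mathcal T\circ\sigma_a .$$

Each state h has a label ξ(h) ∈ ℤ_m. A demonstration starts at a uniform state h₁, draws independent pairs (a_t,e_t) from μ, and follows

$$O_t=\xi(h_t)+e_t,\qquad h_{t+1}=\tau_{a_t}(h_t),\qquad 1\le t\le k. \tag{1}$$

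The labels are drawn once, independently and uniformly. They are then fixed, shared by all intentions, and known to the observer. Thus S_k and n\* are functions of ξ.

We fix m, K, the demonstration intention μ and the ground-truth intention ν, and let N → ∞. Put D = KL(μ‖ν). Revealing the start, moves and noise shows that **S_k ≤ kD for every 𝒯 and ξ**.

### 3.2 ASSUMPTIONS

For a word v over 𝒜, possibly empty, let τ_v apply its moves in order.

**Assumption 1 (Scrambling).** For some c > 0, any two distinct words v, v′ of length at most c log N satisfy τ_v(h) = τ_{v′}(h) for at most N^{1−c} states h.

**Assumption 2 (Reachability).** For some d ≤ (log N)^{O(1)}, every state leads to every state by a word of length d.

Let ℓ = ⌈√(log N)⌉. A path is *isolated* if it has no short detours: whenever |v| ≤ ℓ and τ_v(h_s) = h_t, we have t = s+|v| and v = a_s⋯a_{t−1}. In particular, its states are distinct.

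**Assumption 3 (Rare returns).** At the length k under consideration, a path drawn from μ or ν fails to be isolated with probability at most N^{−1+o(1)}.

### 3.3 REALIZATION

**Proposition 1.** *Let the states be ℤ_N, let 𝒜 be three consecutive integers, and let σ_a(h) = h+a.*

1. *Fix M ≥ 3. The map 𝒯(y) = My+b satisfies Assumptions 1 and 2 along all N coprime to M.*
2. *For k = O(log N), it also satisfies Assumption 3 along a set of primes of relative density one.*
3. *With probability tending to one, a uniformly random permutation satisfies Assumptions 1 and 2, and Assumption 3 for k = O(log N).*

The proof is in Appendix D.

## 4 THE SHIFT UNDER AN EXTERNAL MATRIX

### 4.1 OVERVIEW

The unknown start contributes log N units of entropy, so the capacity left per token is

$$R_k=\log m-\frac{\log N}{k}.$$

The intention ν can explain a demonstration drawn from μ in two ways. It can follow the true hidden path, at a cost of D per token. It can also use unrelated paths whose moves and noise have an empirical law r. Such paths are plentiful enough when H(r) ≥ R_k. The cheapest choice of r costs Ψ_ν(R_k), where

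$$\Psi_\nu(R)=\min\{\mathrm{KL}(r\|\nu):H(r)\ge R\}$$

and r ranges over distributions on 𝒜×ℤ_m. This is the classical source-coding error exponent.

### 4.2 A FORMULA FOR THE SHIFT

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and define*

$$F(R)=\min\big\{D,\ (R-H(\mu))_++\Psi_\nu(R)\big\}.$$

*Then, as N → ∞,*

$$\sup_{k\ge1}\ \mathbb E_\xi\left|\frac{S_k}{k}-F(R_k)\right|\longrightarrow0 .$$

*The divergence rate lim_{k→∞} S_k/k exists and converges to F(log m) in L¹.*

For k ≫ log N there are three regimes.

| Condition | Limiting shift per token |
|---|---|
| H(μ)+D ≤ log m | D: fully exposed |
| H(μ), H(ν) ≥ log m | 0: erased |
| Otherwise, with μ ≠ ν | F(log m) ∈ (0,D] |

If H(μ) ≠ log m, every ν sufficiently close to μ falls in one of the first two rows. Small shifts are therefore all or nothing.

Suppose μ ≠ ν and H_min = min(H(μ),H(ν)) < log m. Then F(R_k) becomes positive exactly when k passes log N/(log m − H_min).

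### 4.3 THE NUMBER OF DEMONSTRATIONS

Below that length, Theorem 1 says only that S_k = o(k). The next theorem resolves this range. For κ > 0, set

$$\Lambda_\mu(\rho)=\log\Big(m^\rho\sum_{a,e}\mu(a,e)^{1+\rho}\Big),\qquad \gamma_\mu=\max_{0\le\rho\le1}\{\rho-\kappa\Lambda_\mu(\rho)_+\}.$$

**Theorem 2.** *Let k = (κ+o(1)) log N, and suppose Assumptions 1 and 3 hold. If μ ≠ ν and their noise laws are not both uniform, then*

$$\frac{\log n^*}{\log N}\longrightarrow\gamma:=\min(\gamma_\mu,\gamma_\nu)\quad\text{in probability}.$$

In the excluded case of two uniform noise laws, q_μ = q_ν. We have γ_μ = 0 exactly when κ(log m − H(μ)) ≥ 1, which matches the critical length above. We have γ_μ = 1 exactly when Σμ(a,e)² ≤ 1/m.

## 5 STUDY OF TWO EXTERNAL MATRICES

Translations violate Assumption 1, because their moves commute. They also violate the conclusion of Theorem 1.

**Proposition 2.** *In the setting of Proposition 1, let 𝒯(y) = y+b, μ = p⊗w and ν = p′⊗w. The following hold with a constant c₀ > 0 independent of N and k.*

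1. *If log(p/p′) is not affine on 𝒜, then S_k ≤ (D−c₀)k for every ξ and k.*
2. *If 𝒜+b = {0,1,2}, p(−b) ≠ p′(−b) and w is not uniform, then E S_k ≥ c₀k for 2 ≤ k ≤ N/2.*

**Example.** Take m = 5, 𝒜 = {0,1,2}, p = (1/3,1/3,1/3), p′ = (1/4,1/2,1/4) and w = (1−4ε,ε,ε,ε,ε). Then D ≈ 0.0566. Let 3 ∤ N and log N ≪ k ≤ N/2. The expected shifts per token are:

| External matrix | ε = 0.01 | ε = 0.1 |
|---|---|---|
| None | in [c₀, D−c₀] | in [c₀, D−c₀] |
| y ↦ y+1 | at most D−c₀ | at most D−c₀ |
| y ↦ 3y+1 | D−o(1) | o(1) |

The increase proposed in [IM] occurs at the lower noise level and is reversed at the higher one. By continuity at fixed N and k, both strict comparisons survive a small perturbation that makes every transition probability positive.

For y ↦ 3y+1, ε = 0.01 and k ∼ log N, Theorem 2 gives γ ≈ 0.453 along almost all primes.

## 6 RELATED WORK

**Divergence between HMMs.** Blackwell (1957) expressed the entropy rate through a filtering measure. Divergence rates have been represented by Lyapunov exponents and series (Zuk, 2006), and by operator eigenvalues (Fuh et al., 2025). Watanabe (2026) gives an obstruction to general compact formulas for the entropy rate. Theorem 1 obtains an explicit formula in a many-state limit.

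**Large HMMs with random emissions.** Sharan et al. (2017) prove polynomial learnability for well-conditioned chains of small degree with little mass on short cycles. They prove impossibility for random regular graphs of degree polynomial in N. For the simpler task of testing two models, we locate an exact boundary at constant degree and find the exact sample exponent.

**Planted paths and random codes.** Competition between a true configuration and a random bulk is familiar from random energy models and random binning (Merhav, 2014). Kim and Lamacraft (2024) study it for a hidden walk on a tree, using methods from statistical physics.

The exponent γ_μ has the form of the soft-covering exponent of Hayashi (2011), which Bastani Parizi, Telatar and Merhav (2017) proved exact for independent random codewords. Merhav (2026) studies testing the output of such a code against pure noise. The shapes of our formulas come from this literature.

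Our setting differs in that both hypotheses share one fixed finite graph. Its paths merge and reuse labels, and a demonstration may be far longer than N. The proofs must control these dependencies and rule out cancellation between the two likelihoods.

**Permuted chains.** Chung, Diaconis and Graham (1987) and Chatterjee and Diaconis (2020) show that deterministic jumps accelerate mixing. We use the Fourier argument of the former and a theorem of the latter to verify Assumption 2.

## 7 LIMITATION

**Emissions.** The proofs use uniform random labels and additive noise. We make no claim for general emission matrices.

**Transitions.** Our matrices are sparse, whereas [IM] assumes positive transition probabilities. We treat only external permutations.

**Interpretation.** We take the product 𝒯θ literally and assume exact likelihoods. Merely renaming observed tokens would leave S_k unchanged. Our many-state limits do not predict the accuracy of trained models on five-choice questions.

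## 8 CONCLUSION

A scrambling external matrix has a computable effect on the demonstration shift. Entropy relative to the vocabulary size decides whether a small shift is exposed or erased. Rényi entropies decide how many short demonstrations are needed.

## A SOME PROPOSITIONS

In Appendices A–C, Assumption 1 holds. A *law* is a distribution on 𝒜×ℤ_m, not necessarily a product, whose entries are at least a fixed δ > 0. Estimates in Appendices A and B are uniform over laws. Call k *moderate* if k → ∞ and k ≤ (log N)^{O(1)}.

Let u be uniform on ℤ_m^k. For a path ω′ = (h′₁;a′₁,…,a′_k), put

$$W_\nu(\omega')=\frac1N\prod_{t=1}^k m\,\nu\big(a'_t,\,o_t-\xi(h'_t)\big),\qquad L_\nu=\sum_{\omega'}W_\nu(\omega')=\frac{q_\nu(o)}{u(o)} .$$

Write ω for the true path, z = (ω,e₁,…,e_k) for the true history, and B = {h₁,…,h_k}. Split L_ν = L_ν^off + L_ν^on according to whether ω′ avoids or meets B. Finally, put

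$$\alpha(\mu,\nu)=\sum\mu\log(m\nu)=\log m-H(\mu)-\mathrm{KL}(\mu\|\nu),$$

$$\psi_\beta(R)=\frac{(1-\beta)R-\log\sum\nu^\beta}{\beta},\qquad 0<\beta\le1 .$$

**Proposition 3 (Duality).** *Every distribution r satisfies KL(r‖ν) ≥ ψ_β(H(r)). There is β₀ > 0 such that Ψ_ν(R) = max_{β₀≤β≤1} ψ_β(R) for all R ≤ log m. The minimum defining Ψ_ν(R) is attained at a law.*

*Proof.* Let r_β be proportional to ν^β. Then

$$\mathrm{KL}(r\|r_\beta)=\beta\big[\mathrm{KL}(r\|\nu)-\psi_\beta(H(r))\big].$$

This proves the inequality, with equality at r_β. If H(ν) ≥ R, take β = 1. Otherwise choose β with H(r_β) = R. Such a β exists and is bounded below, because H(r_β) → log(Km) > log m uniformly as β → 0. Also min r_β ≥ min ν. ∎

**Proposition 4 (Isolation).** *For moderate k, a path drawn from any law is isolated with probability 1−o(1).*

*Proof.* Let j = ⌊c log N/(4 log K)⌋. Call a state *regular* if the words of length j lead from it to distinct states. At most a fraction K^{2j}N^{−c} ≤ N^{−c/2} of states are irregular.

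Fix s, t, v for which τ_v(h_s) = h_t would violate isolation. Conditional on all the moves, each state of the path is uniform.

- If |t−s| ≤ j, the event makes two distinct words of length at most j+ℓ agree at h_{min(s,t)}. Its probability is at most N^{−c}.
- If t > s+j, condition on the path up to h_{t−j}. When that state is regular, at most one choice of the next j moves reaches τ_v(h_s).
- If t < s−j, condition on h_{t+j} and the subsequent moves. These determine the uniform state τ_v(h_s) and are independent of a_t,…,a_{t+j−1}. When τ_v(h_s) is regular, at most one choice of those j moves leads from it to h_{t+j}.

A union bound gives failure probability at most k²K^{ℓ+1}(N^{−c/2}+(1−δ)^j) = o(1). ∎

Given an isolated ω, the *pattern* of ω′ is the partial map π defined by h′_t = h_{π(t)}. Let U be its domain. The maximal intervals of U are called *runs*.

**Proposition 5 (Patterns).** *On each run, π is a translation, and a′_t = a_{π(t)} except possibly at the last time. Successive runs have at least ℓ times between them. For moderate k there are at most k/ℓ+1 runs, and all patterns belong to a fixed list of size e^{o(k)}. A path with a nonempty pattern is determined by that pattern and its moves.*

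*Proof.* If t < t′ lie in U and t′−t ≤ ℓ, isolation forces ω′ to follow ω between these times. This proves the statements about runs. Specifying their endpoints and translations gives at most (2k)^{3(k/ℓ+1)} = e^{o(k)} patterns. The last statement holds because moves are invertible. ∎

**Proposition 6 (Moments).** *Let k be moderate, let O be generated by a law μ, and let β₀ ≤ β ≤ 1. There is an event 𝒢 of probability 1−o(1), determined by z and the labels on B, such that*

$$\mathbb E\big[1_{\mathcal G}(L_\nu^{\rm off})^\beta\big]\le e^{-\beta k\psi_\beta(R_k)},\qquad \mathbb E\big[1_{\mathcal G}(L_\nu^{\rm on})^\beta\big]\le N^{-\beta}e^{\beta k\lambda+o(k)},$$

*where λ = max{α(μ,ν), −ψ_β(log m)}.*

*Proof.* Let 𝒢 require that ω is isolated and that

$$\sum_{t\in J}\log\big[m\,\nu(a_{t+s},O_t-\xi(h_{t+s}))\big]\le |J|\lambda+\sqrt{|J|}\log k \tag{2}$$

for every interval J and integer s with J, J+s ⊆ [1,k].

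For s = 0, the terms are independent with mean α(μ,ν). For s ≠ 0, condition on a history z with isolated path. The edges {t,t+s} form a forest, so the differences ξ(h_t)−ξ(h_{t+s}) are independent and uniform. Each term then has mean −KL(r‖ν), where r is a point mass on 𝒜 times the uniform law on ℤ_m. Since H(r) = log m, Proposition 3 bounds this mean by λ.

By Hoeffding's inequality, each instance of (2) fails with probability e^{−Ω(log²k)}. There are O(k³) instances, so P(𝒢) → 1.

On 𝒢, apply (2) to each run of a pattern. By Cauchy–Schwarz, the errors total at most √(k(k/ℓ+1)) log k = o(k). The last move of each run costs a bounded factor. Hence

$$W_\nu(\omega')\le N^{-1}e^{|U|\lambda+o(k)}\prod_{t\notin U}m\,\nu\big(a'_t,O_t-\xi(h'_t)\big).$$

Given z, the residuals O_t−ξ(h′_t) for t ∉ U are independent and uniform. To see this, condition further on the labels outside B: each residual contains its own label ξ(h_t). This holds even when ω′ intersects itself.

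Now use (Σx)^β ≤ Σx^β and take expectations. After summing over its move, each time outside U contributes

$$m^{\beta-1}\sum\nu^\beta=e^{-\beta\psi_\beta(\log m)}\le e^{\beta\lambda}.$$

Summing over nonempty patterns and the last moves of their runs gives the second bound. The empty pattern has no error term and at most N starts. It contributes at most N^{1−β}e^{−βkψ_β(log m)}, which is the first bound. ∎

## B PROOF OF THEOREM 1

For fixed ξ, let A_k = E_{O∼q_μ} log L_ν(O). We show that

$$\sup_k\mathbb E_\xi\big|A_k/k-\Gamma_{\mu\nu}(R_k)\big|\to0,\qquad \Gamma_{\mu\nu}(R)=\max\{R-H(\mu)-\mathrm{KL}(\mu\|\nu),\,-\Psi_\nu(R)\}. \tag{3}$$

This suffices. Indeed, S_k = E log L_μ − E log L_ν and Γ_{μμ}(R) = (R−H(μ))₊. The identity Γ_{μμ}−Γ_{μν} = F is immediate for R ≥ H(μ). For R < H(μ) it follows from Ψ_ν(R) ≤ D.

Throughout, |log L_ν| ≤ k log(1/δ).

### B.1 MODERATE LENGTHS

Apply Proposition 6 with the β that is optimal at R_k. Since ψ_β is nondecreasing, Markov's inequality and boundedness give

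$$\mathbb E\big(k^{-1}\log L_\nu-\Gamma_{\mu\nu}(R_k)\big)_+\to0. \tag{4}$$

It remains to prove the matching lower bound in expectation. The true path alone gives E log L_ν ≥ kα(μ,ν)−log N, which is the first term of Γ.

For the second term, let r attain Ψ_ν(R_k). Then Γ_{rr}(R_k) = 0, so (4) gives

$$\mathbb E_\xi\,\mathrm{KL}(q_r\|u)=o(k). \tag{5}$$

Marton's inequality (1986) provides a coupling of q_r and the product law u with expected Hamming distance at most √(k·KL(q_r‖u)/2).

Fix any set B of at most k states, and let φ(o) be the logarithm of the total ν-weight of paths avoiding B. Changing one token changes φ by at most log(1/δ). An r-path meets B with probability at most k²/N. Let Q be the token law under r, conditioned on avoiding B. The log-sum inequality, applied to the histories that produce each o, gives

$$\mathrm{KL}(Q\|u)-\mathbb E_Q\varphi\le k\,\mathrm{KL}(r\|\nu)+o(1).$$

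Thus E_Q φ ≥ −kΨ_ν(R_k)−o(1). The laws Q and q_r are within k²/N in total variation, so the coupling and (5) yield

$$\mathbb E_\xi\mathbb E_u\varphi\ge-k\Psi_\nu(R_k)-o(k), \tag{6}$$

uniformly in B.

Now condition on a true history with distinct states, and let B be its set of states. Then O is uniform and independent of the labels outside B. Hence (6) applies to log L_ν^off(O). Other histories have probability o(1), by Proposition 4. This proves the lower bound, and with it the convergence in (3) for moderate k.

### B.2 BOUNDED AND LONG LENGTHS

Let k be bounded. Paths have distinct states with probability 1−o(1), so E_ξ q_ν(o) → m^{−k}. Changing one label changes q_ν(o) by at most k/N. By the Efron–Stein inequality, its variance is at most k²/N. Hence A_k → 0 in L¹, and Γ_{μν}(R_k) = 0 for large N.

For long k, write q^k for the ν-law at length k. The Markov property gives

$$q^{k+j}(oo')\le N\,q^k(o)\,q^j(o').$$

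For any block o″ of length d, Assumption 2 lets a path reach the best starting state for o′ while emitting o″. Thus

$$q^{k+d+j}(oo''o')\ge\delta^d\,q^k(o)\,q^j(o').$$

The μ-process is stationary, and |A_{k+1}−A_k| ≤ log(1/δ). It follows that |A_{k+j}−A_k−A_j| = O(d+log N), and therefore

$$|A_k/k-A_j/j|=O\big((d+\log N)/j+j/k\big).$$

Take the moderate length j = ⌈(d+log N) log N⌉. Since Γ_{μν} is continuous, this settles every k ≥ j log N. Every sequence of lengths has a subsequence in one of our three ranges, which proves (3).

Finally, A_k+log N is subadditive, so A_k/k converges for each ξ. Bounded convergence gives the claim about the rate. ∎

## C PROOF OF THEOREM 2

We prove that Δ = N^{−γ+o(1)} in probability.

### C.1 UPPER BOUND ON Δ

Write μ = p⊗w, and condition on a history z with isolated path. Then

$$\mathbb E[L_\mu\mid z]\le1+\sum_{\pi\ne\emptyset}X_\pi,$$

where X_π is the expected weight of the paths with pattern π.

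Let C be the set of times on cycles of π, including fixed points. Order the other times so that t follows π(t) whenever both are outside C. Each of their residuals e_t+ξ(h_t)−ξ(h′_t) then contains a label ξ(h_t) that occurs in no earlier residual and in no residual indexed by C. Their noise factors mw(·) therefore average to one.

For t ∈ C, the vector of differences ξ(h_t)−ξ(h_{π(t)}) is uniform on a subgroup of ℤ_m^C that depends only on π. Let g(e) = ∏_{t∈C} m·w(e_t), and let ḡ be its average over cosets of this subgroup. Since π permutes C, Proposition 5 gives

$$X_\pi\le N^{-1+o(1)}\,\bar g(e_C)\prod_{t\in C}p(a_t).$$

For 0 < ρ ≤ 1, Jensen's inequality gives

$$\mathbb E_w\,\bar g^{\rho}=\mathbb E_{\rm unif}\,\bar g^{1+\rho}\le\mathbb E_{\rm unif}\,g^{1+\rho}=\Big(m^\rho\sum w^{1+\rho}\Big)^{|C|}.$$

Consequently E[X_π^ρ; ω isolated] ≤ N^{−ρ+o(1)}e^{|C|Λ_μ(ρ)}.

Apply Jensen's inequality to log L_μ given z, and use log(1+ΣX_π) ≤ ρ^{−1}ΣX_π^ρ. Assumption 3 handles non-isolated paths. Optimizing over ρ gives

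$$\mathbb E_\xi\,\mathrm{KL}(q_\mu\|u)\le N^{-\gamma_\mu+o(1)}. \tag{7}$$

(The case ρ = 0 is trivial.) The same bound holds for ν. The Hellinger triangle inequality and Markov's inequality now give Δ ≤ N^{−γ+o(1)} with probability 1−o(1).

### C.2 LOWER BOUND ON EΔ

Assume first that 0 < γ < 1.

**Step 1: choose the histories that carry the signal.** For a distribution r and 0 ≤ κ′ ≤ κ, put x_μ = κ′α(r,μ) and y_μ = κ′KL(r‖μ). The Gibbs variational formula reads Λ_μ(ρ) = max_r{ρα(r,μ)−KL(r‖μ)}. As functions of the measure κ′r, x_μ is linear and y_μ is convex. The minimax theorem therefore gives

$$\gamma_\mu=\min_{\kappa',r}\{y_\mu+(1-x_\mu)_+\}.$$

Since x_μ+y_μ = x_ν+y_ν, the intention with the larger x has the smaller objective.

Fix η > 0 and start from a minimizer for γ. Its larger x is positive, because γ < 1. Perturb it so that r has full support, κ′ < κ and x_μ ≠ x_ν. This is possible because μ ≠ ν. Exchange the intentions if necessary, and reduce κ′ if the larger x is at least 1. We obtain

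$$(x_\nu)_+<x_\mu<1,\qquad y_\mu+1-x_\mu\le\gamma+\eta. \tag{8}$$

As x_μ > 0, the noise law w of μ is not uniform. Discarding tokens cannot increase Δ, so we may take k = ⌊κ′ log N⌋. Both exponents in (7) remain positive at this length. Decrease δ so that r is a law.

**Step 2: reveal the labels in order.** Number the states 1,…,N. Let E₀ denote expectation when O and ξ are independent and uniform. A subscript i means averaging over the labels of states greater than i, with O fixed. Define

$$V_i=L_{\mu,i}+L_{\nu,i},\qquad f_i=\frac{L_{\mu,i}-L_{\nu,i}}{V_i},\qquad \partial_{\mu,i}=L_{\mu,i}-L_{\mu,i-1},$$

and define ∂_{ν,i} in the same way. Put

$$Z_i=V_i(f_i-f_{i-1})^2=\frac{\big[(1-f_{i-1})\partial_{\mu,i}-(1+f_{i-1})\partial_{\nu,i}\big]^2}{V_i}.$$

Both V_i and V_i f_i are E₀-martingales. Expanding the square gives E₀Z_i = E₀[V_i f_i²]−E₀[V_{i−1}f_{i−1}²]. Hence EΔ = E₀[V_N f_N²] ≥ Σ_i E₀Z_i.

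Let Y_i be the total r-weight of the paths whose largest state is i. Generate the true history from r, and let I be its largest state. The joint density of (ξ,O,I=i) relative to E₀ is Y_i. Therefore

$$\mathbb E\Delta\ge\mathbb E_r[Z_I/Y_I]. \tag{9}$$

**Step 3: bound the weights.** With probability 1−o(1) under r, the path is isolated, W_μ(ω) ≥ N^{x_μ−1−o(1)}, and

$$L^{\rm on}_{\mu,I}\le N^{x_\mu-1+o(1)},\qquad L^{\rm on}_{\nu,I}\le N^{(x_\nu)_+-1+o(1)},\qquad Y_I\le N^{x_\mu+y_\mu-1+o(1)}, \tag{10}$$

$$L^{\rm off}_{\mu,I},\ L^{\rm off}_{\nu,I}\in[1/2,2]. \tag{11}$$

The bound on W_μ is the law of large numbers. For (10), use Proposition 6 with β = 1, the inequality Y_I ≤ L_r^on, and Markov's inequality. Here the subscript I is conditional expectation given z and the labels up to I, and these determine 𝒢.

For (11), condition on z. As in B.1, O is uniform and independent of the labels outside B. Hence E|L_μ^off−1| ≤ E₀|L_μ−1|+k²/N, which tends to zero by (7) and Pinsker's inequality. Conditional averaging preserves this bound. The same argument applies to ν.

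**Step 4: rule out cancellation.** Fix an outcome satisfying Step 3. *Mark* the state I and the true states at times 1, 1+ℓ, 1+2ℓ, …, and k. There are o(k) marked states. We vary their labels, keeping ω, O and all other labels fixed.

By Proposition 5, every path visits marked states only o(k) times. Its weight therefore changes by a factor N^{o(1)}. Thus (10) and (11) hold for every assignment of the marked labels, and the bounds on L also hold with subscript I−1.

We claim that a path visiting all marked states has the same state sequence as ω. Suppose it has J runs. Their images under π are J intervals that cover all marked times, including 1 and k. They leave at most J−1 gaps, each of length at most ℓ−1. The runs themselves are separated by at least ℓ times. Hence

$$k-(J-1)(\ell-1)\le|U|\le k-(J-1)\ell .$$

This forces J = 1, and then π is the identity.

Let Av_h average over the label of h. Apply the operator ∏_{h marked}(Id−Av_h) to ∂_{μ,I}. It annihilates the term of every path that misses a marked state. By the claim, what remains is

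$$\frac1N\prod_{t<k}p(a_t)\prod_{t\ \rm unmarked}m\,w(O_t-\xi(h_t))\prod_{t\ \rm marked}\big[m\,w(O_t-\xi(h_t))-1\big].$$

Since w is not uniform, the largest absolute value of this expression is at least W_μ(ω)e^{−o(k)}. The operator has norm at most 2^{o(k)} in the supremum norm. So some assignment of the marked labels gives |∂_{μ,I}| ≥ N^{x_μ−1−o(1)}.

For that assignment, (8) and (10) make |∂_{ν,I}| smaller by a power of N. Together with (11), they also give V_I = O(1) and 1−f_{I−1} = 2L_{ν,I−1}/V_{I−1} = Ω(1). Therefore

$$Z_I/Y_I\ge N^{-(y_\mu+1-x_\mu)-o(1)}.$$

Given ω, O and the unmarked labels, each assignment has probability at least δ^{o(k)} = N^{−o(1)}. Equations (8) and (9), with η arbitrary, now give

$$\mathbb E\Delta\ge N^{-\gamma-o(1)}. \tag{12}$$

If γ = 0, shorten the demonstrations until the exponent is positive but arbitrarily small. This is possible because γ is continuous in κ and equals 1 at κ = 0. Hence (12) holds whenever γ < 1.

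### C.3 CONCENTRATION

Return to the original length k. We have

$$\Delta=\max_f\sum_o\big[2f(q_\mu-q_\nu)-f^2(q_\mu+q_\nu)\big].$$

The maximizer f satisfies |f| ≤ 1 and E_μ f²+E_ν f² = Δ.

Resample the label of h to obtain Δ^{(h)}, and use the old f to bound Δ^{(h)} from below. The weight of a path with distinct states changes by a factor of at most 1/δ. Thus

$$(\Delta-\Delta^{(h)})_+\le O(1)\sum_{\zeta\in\{\mu,\nu\}}\Big(\mathbb E_\zeta\big[|f(O)|;\,h\in B\big]+\mathbb P_\zeta(h\in B,\ \omega\text{ not isolated})\Big).$$

Square and sum over h. For the first term, use Cauchy–Schwarz with P(h ∈ B) ≤ k/N and |B| ≤ k. For the second, use Assumption 3. The Efron–Stein inequality gives

$$\operatorname{Var}\Delta\le\sum_h\mathbb E(\Delta-\Delta^{(h)})_+^2\le O(k^2/N)\,\mathbb E\Delta+N^{-2+o(1)}.$$

If γ < 1, this is o((EΔ)²) by (12). Hence Δ ≥ N^{−γ−o(1)} with probability 1−o(1).

### C.4 THE CASE γ = 1

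Write ν = p′⊗w′. It suffices to find a bounded statistic whose means under q_μ and q_ν differ by at least N^{−1/2−o(1)}, with probability 1−o(1).

If w ≠ w′, choose a character χ of ℤ_m with different means under w and w′. The means of χ(O₁) differ by a nonzero constant times N^{−1}Σ_h χ(ξ(h)). The central limit theorem gives the claim.

If w = w′, choose a nontrivial character χ with nonzero mean under w. The means of Re χ(O₁−O₂) differ by a nonzero constant times

$$\frac1N\sum_{h,a}(p(a)-p'(a))\,\operatorname{Re}\chi\big(\xi(h)-\xi(\tau_ah)\big).$$

By Assumption 1, all but o(N) of the unordered pairs {h,τ_a h} are distinct and are not loops. Terms belonging to distinct pairs are uncorrelated, so the sum has variance Θ(N). A sum of O(N) bounded terms with a bounded-degree dependency graph and variance Θ(N) is asymptotically normal (Janson, 1988). This gives the claim, whatever the mean of the sum. ∎

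## D MORE DETAILS OF THE EXAMPLES

### D.1 PROOF OF PROPOSITION 1

**Affine maps.** Here τ_v(h) = M^{|v|}h plus a constant. For distinct words of equal length j, the constants differ by M·Σ_i M^{j−i}(v_i−v′_i). Since |v_i−v′_i| ≤ 2 < M, the sum is a nonzero integer of absolute value below M^j. Such words never agree when M^j ≤ N. Words of lengths i < j agree on at most gcd(M^{j−i}−1,N) ≤ M^j states. Assumption 1 follows with c = 1/(2 log M).

Under a uniform word of length d, the Fourier coefficient of the endpoint at a frequency x ≠ 0 has modulus

$$\prod_{i=1}^d\frac{|1+2\cos(2\pi M^ix/N)|}{3}.$$

The distance from M^i x/N to ℤ is at least 1/N. It is multiplied by M at each step for as long as it is below 1/(2M). Every O(log N) consecutive factors therefore include one bounded away from 1. For some d = O(log²N), all nontrivial coefficients are below 1/N. Fourier inversion then shows that every endpoint has positive probability, which is Assumption 2.

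A violation of isolation makes the distinct words a₁⋯a_{s−1}v and a₁⋯a_{t−1} agree at h₁. If their lengths are equal, this is impossible, as one sees by removing the common prefix. If N is prime and M has multiplicative order above log²N, words of different lengths O(log N) agree at only one state. The failure probability is then at most k²3^{ℓ+1}/N = N^{−1+o(1)}. The exceptional primes up to X divide ∏_{j≤log²X}(M^j−1), so there are O(log⁴X) of them.

**Random permutations.** Fix a start and two distinct words of total length j = O(log N). Reveal 𝒯 along the tree of their prefixes. While the states reached are at pairwise cyclic distance greater than 2, every query to 𝒯 is new. Its answer falls within distance 2 of an earlier state with probability O(j/N). The two words therefore agree with probability O(j²/N).

Summing over starts and pairs of words and applying Markov's inequality gives Assumption 1 with c = 1/5. Summing over the triples (s,t,v) gives Assumption 3 in the same way.

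For Assumption 2 we use Chatterjee and Diaconis (2020, Theorem 2.2). For all but a vanishing fraction of permutations of ℤ_N, the chain that alternates the permutation with a uniform step in {−1,0,1} has, from every start, total variation distance O(√N·e^{−c′d}) from uniform after d steps. Here c′ > 0 is an absolute constant. Translating 𝒜 can be absorbed into 𝒯, and exchanging the order of the step and the permutation conjugates the chain. For some d = O(log N) the distance is below 1/N, so every state is reachable. ∎

### D.2 PROOF OF PROPOSITION 2

**Part 1.** The noise law w is a mixture with a uniform component of weight ε₀ = m·min w > 0. Reveal h₁. For each pair of moves (a_{2i−1},a_{2i}), reveal whether the noise at time 2i came from the uniform component. If it did, reveal only the sum of the two moves. Otherwise reveal both moves.

The tokens can be simulated from these data without knowing the intention. Hence

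$$S_k\le\frac k2\Big[2(1-\varepsilon_0)D+\varepsilon_0\,\mathrm{KL}(p*p\,\|\,p'*p')\Big].$$

The last divergence is at most 2D, with equality only if the likelihood ratio of a pair depends only on its sum. On three consecutive integers, this forces log(p/p′) to be affine.

**Part 2.** The path has steps 0, 1 and 2 and does not wrap around. After averaging over ξ, the events O_{2i−1} = O_{2i} are independent, each with probability

$$\frac1m+p(-b)\Big(\sum_e w(e)^2-\frac1m\Big).$$

This probability differs for p and p′. Convexity of KL and data processing bound E S_k below by ⌊k/2⌋ times a fixed positive Bernoulli divergence. ∎
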